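# Optimal Transport with an Added Constant: The Limits of the Smoothing Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** In optimal-transport-based seismic inversion, a constant $c>0$ is often added to two signals before they are compared. Engquist and Yang showed that this makes the optimal map regular. We study how much regularity is gained. For probability densities that are compactly supported in the $d$-dimensional cube and bounded in the Hölder norm of order $s$, let $\kappa_d(s)$ be the infimum of the $\kappa$ for which the Lipschitz constant of the map is uniformly $O(c^{-\kappa})$. In one dimension this exponent is $1$. For Lipschitz signals we prove that it is exactly $3/2$ in two dimensions and exactly $2$ in three. More generally, $\kappa_2(s)=\max\{1,\frac12+\frac1s\}$ for $s\ge1$. Thus $C^{1,1}$ signals recover the one-dimensional rate in two dimensions, and we show that they fail to do so in three. For every fixed $s\ge1$, the exponent grows like $\log d$, up to constant factors. The lower bounds come from explicit nested potentials, and the upper bounds from an integral inequality for weighted minors of the Hessian.

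## 1. Introduction

Full-waveform inversion estimates the wave velocity in the subsurface by minimizing a misfit between synthetic data $f$ and observed data $g$. The quadratic Wasserstein distance $W_2$ is an attractive misfit because its square is convex under translations and dilations. It applies to probability densities, so the data must be normalized. A common choice [16] is the linear scaling, which for signals of unit mass on a domain of unit volume reads

$$\tilde f=\frac{f+c}{1+c},\qquad \tilde g=\frac{g+c}{1+c},\qquad c>0. \tag{1.1}$$

Engquist and Yang [6] found that the constant has two effects even when $f$ and $g$ are already nonnegative. In one dimension, the misfit stops growing quadratically for shifts beyond a length of order $1/c$ [6, §4.3]. In any dimension, the optimal map $T_c$ from $\tilde f$ to $\tilde g$ has one more derivative than Hölder-smooth signals, although it may be discontinuous for $c=0$ [6, §4.4]. This regularity passes to the adjoint source, the first variation of $W_2^2$ with respect to $\tilde f$, whose Hessian is $2(\mathrm{Id}-DT_c)$.

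A wide quadratic range calls for a small $c$, and smoothing calls for a large one. It is therefore natural to ask how the smoothing deteriorates as $c\to0$. For a single trace, $T_c'=(f+c)/(g(T_c)+c)$, so $\operatorname{Lip}(T_c)=O(1/c)$. No such formula is available for two- or three-dimensional gathers. The proof in [6] uses Caffarelli's regularity theory [2] and gives no rate.

We measure the rate by the worst-case exponent $\kappa_d(s)$ over nonnegative signals compactly supported in a cube (Definition 2.1). Here $s=1$ means Lipschitz and $s=2$ means $C^{1,1}$. For $1\le s\le2$ we obtain the following values (Corollary 4.5).

| | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| $s=1$ | $1$ | $\frac32$ | $2$ |
| $1<s<2$ | $1$ | $\frac12+\frac1s$ | between $\frac13+\frac5{3s}$ and $\frac23+\frac4{3s}$ |
| $s=2$ | $1$ | $1$ | between $\frac76$ and $\frac43$ |

For $d\ge4$ and $s\ge1$ we prove

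$$\frac{\lfloor\log_2d\rfloor}{s}\ \le\ \kappa_d(s)\ \le\ \frac{2}{\min\{s,2\}}\,\mathcal H_{\lfloor d/2\rfloor},\qquad \mathcal H_m=1+\frac12+\dots+\frac1m. \tag{1.2}$$

Thus, at any fixed finite smoothness, no single power of $1/c$ makes the smoothing theorem quantitative in all dimensions. The signals in these lower bounds depend on $c$, with norms bounded independently of $c$. For $C^{1,1}$ signals in two dimensions, the worst-case Lipschitz constant has the exact order $1/c$ (Theorem 5.1 and Proposition 2.2).

Explicit Lipschitz bounds for optimal maps go back to Caffarelli's contraction theorem [3]. That theorem and its recent extensions [1, 9] impose convexity conditions on the target, which $g+c$ does not satisfy. Colombo, Figalli, and Jhaveri [4] allow perturbations of a log-concave target. They compensate for the defect of log-concavity with an exponential weight, and for $g+c$ this defect can be of order $1/c$.

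The closest quantitative work is that of Figalli, Jhaveri, and Mooney [7]. For the Monge–Ampère equation with right-hand side between two fixed constants, they bound strictly convex solutions polynomially in the Hölder norm of the right-hand side. They also give planar examples showing that the dependence is nonlinear. We know of no earlier determination of the exponent in $c$ for $d\ge2$, and of no earlier example showing that it is unbounded in $d$.

Our examples use repeated anisotropic rescaling, an idea due to Wang [15] that also appears in [7]. The new feature is a cascade through smaller and smaller groups of coordinates. Our upper bound uses the partial Legendre transform and the concavity of $\log\det$, a combination familiar from the twisted Monge–Ampère equation [14, 10]. Integration by parts against powers of second derivatives was used by Kolesnikov [11] for uniformly log-concave targets. Here we weight the minors of the Hessian by the target density, which removes the need for log-concavity.

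## 2. Background

This section fixes the class of signals and reduces the transport problem to a periodic Monge–Ampère equation.

### 2.1 Data normalization

Let $\Pi=[0,1]^d$. Write $s>0$ as $s=k+\theta$ with $k$ a nonnegative integer and $0<\theta\le1$. Let $\mathcal D_s(M)$ be the set of probability densities $f$ with compact support in the interior of $\Pi$ and $\|f\|_{C^{k,\theta}}\le M$.

By Brenier's theorem [13], the optimal map $T_c$ between the densities (1.1) is the unique gradient of a convex function that pushes $\tilde f$ to $\tilde g$. We always take $0<c\le1/2$.

**Definition 2.1 (Smoothing exponent).** The exponent $\kappa_d(s)$ is the infimum of all $\kappa$ with the following property. For every $M$ there is a $C$ such that $\operatorname{Lip}(T_c)\le Cc^{-\kappa}$ for all $f,g\in\mathcal D_s(M)$ and all $c$.

A gap in the support of $g$, as in the illustration in [6, §4.4], gives a first lower bound by a standard argument.

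**Proposition 2.2 (A gap in the target).** *Let $f,g$ be bounded probability densities on $\Pi$. Suppose that $f$ has a positive lower bound on a subcube $K$ with $\int_Kf\ge3/4$. Suppose that $g$ vanishes on the slab $|y_1-\frac12|\le\frac18$ and has mass $1/2$ on each side. Then $\operatorname{Lip}(T_c)\ge1/(Cc)$ for small $c$, with $C$ independent of $c$.*

*Proof.* Assume that $T_c$ is Lipschitz. Let $\varphi(y_1)$ rise linearly from $0$ to $1$ across the slab and be constant on either side. For small $c$, each of the sets $\{\varphi\circ T_c=0\}$ and $\{\varphi\circ T_c=1\}$ meets $K$ in a set of $\tilde f$-mass at least $1/8$. The Poincaré inequality therefore gives $\int_K|\nabla(\varphi\circ T_c)|\,dx\ge1/C$. The preimage of the slab has $\tilde f$-mass at most $c$, so this integral is at most $Cc\operatorname{Lip}(T_c)$. ∎

Hence $\kappa_d(s)\ge1$ in all cases, and $\kappa_1(s)=1$.

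### 2.2 Optimal transport

For the upper bounds we may assume that $f$ and $g$ are $C^\infty$. Indeed, mollification at a small scale preserves $\mathcal D_s(M)$. A uniform Lipschitz bound then passes to the limit by the Arzelà–Ascoli theorem and the uniqueness of the optimal map.

Extend $F=f+c$ and $G=g+c$ to $\mathbb R^d$ by reflection in the faces of $\Pi$. They become smooth functions on the torus $\mathbb R^d/2\mathbb Z^d$. We use the following theorem of Cordero-Erausquin [5], whose regularity part rests on [2]. For smooth positive periodic $F,G$ of equal mass, there is a smooth $u$, unique up to a constant, such that $u-|x|^2/2$ is periodic and

$$G(\nabla u)\det D^2u=F,\qquad D^2u>0. \tag{2.1}$$

By uniqueness, $u-|x|^2/2$ is invariant under the reflections. Hence $\partial_iu=x_i$ when $x_i\in\mathbb Z$. Since $\partial_iu$ increases in $x_i$, the diffeomorphism $\nabla u$ preserves each lattice cube. Thus

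$$T_c=\nabla u|_\Pi,\qquad |\nabla u-x|\le\sqrt d. \tag{2.2}$$

The Legendre transform $u^*$ satisfies the same relations with $F$ and $G$ exchanged.

Put $a=\log F$, $b=\log G$, and $\sigma=2/s$. For $1\le s\le2$ and $f,g\in\mathcal D_s(M)$,

$$c\le F,G\le C,\qquad |\nabla a|^2\le CF^{-\sigma},\qquad |\nabla b|^2\le CG^{-\sigma}. \tag{2.3}$$

For $s=1$ this is immediate. For $s>1$ it is Glaeser's inequality, obtained by taking $t=\pm F(x)^{1/s}$ in $0\le F(x+te)\le F(x)+t\,\partial_eF(x)+C|t|^s$.

## 3. Signals with Steep Optimal Maps

We construct the potential $w$ of the inverse map and then read off the signals from $\det D^2w$. The aim is to make one eigenvalue of $D^2w$ very small while the determinant stays regular.

**Theorem 3.1 (Lower bounds).** *Assume one of the following:*

*(a) $d\ge2$, $0<s\le2$, and $\kappa=\frac12+\frac1s$;*

*(b) $d\ge3$, $1\le s\le2$, and $\kappa=\frac13+\frac5{3s}$;*

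*(c) $d\ge2$, $s>0$, and $\kappa=\frac1s\lfloor\log_2d\rfloor$.*

*Then for every $\kappa'<\kappa$ there is an $M$ such that, for each sufficiently small $c$, some $C^\infty$ signals $f,g\in\mathcal D_s(M)$ satisfy $\operatorname{Lip}(T_c)\ge c^{-\kappa'}$.*

### 3.1 A building block

The following potential is flat in one group of variables and steep in another. It is essential that the radius $R$ does not depend on the amount of distortion.

**Lemma 3.2.** *There is an $R=R(d)\ge2$ with the following property. Let $m,n\ge1$, $m+n\le d$, and $\alpha,\beta\in(0,1]$. Then there is a smooth $W$ on $\mathbb R^m\times\mathbb R^n$ with $D^2W>0$ such that $W-\frac12|\cdot|^2$ has compact support in $(-R,R)^{m+n}$ and*

$$W(\xi,\zeta)=\frac{\alpha}{2}|\xi|^2+\frac1{2\beta}|\zeta|^2\qquad\text{for }|\xi|\le1,\ |\zeta|\le\beta.$$

*Proof.* Choose a smooth nondecreasing $\phi$ with $\phi=0$ on $[0,1]$, $\phi(r)=r$ for $r\ge4$, and $\int_0^4\phi=8$. On $\mathbb R^m$ or $\mathbb R^n$ set

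$$\psi(\xi)=\tfrac12|\xi|^2-\int_0^{|\xi|}\phi(r)\,dr.$$

Then $\psi=\frac12|\xi|^2$ for $|\xi|\le1$, $\psi=0$ for $|\xi|\ge4$, and $D^2\psi\le\mathrm{Id}$.

Let $0\le\chi\le1$ be a smooth radial cutoff, equal to $1$ on the ball of radius $R_0$ and supported in the ball of radius $2R_0$. We take $R_0\ge4$ so large that $\sup|\psi|\cdot\sup\|D^2\chi\|\le1/2$. Define

$$V(\xi,\tau)=\tfrac12|\xi|^2-\tfrac12|\tau|^2-(1-\alpha)\psi(\xi)\chi(\tau)+(1-\beta)\psi(\tau)\chi(\xi).$$

For $|\xi|\le4$ we have $D^2\chi(\xi)=0$, so $V_{\xi\xi}\ge\alpha\,\mathrm{Id}$. For $|\xi|>4$ we have $D^2\psi(\xi)=0$, so $V_{\xi\xi}\ge\frac12\mathrm{Id}$. In the same way, $-V_{\tau\tau}\ge\min\{\beta,\frac12\}\mathrm{Id}$.

Set $W(\xi,\zeta)=\max_\tau\{V(\xi,\tau)+\zeta\cdot\tau\}$. This function is smooth. The block $W_{\zeta\zeta}=(-V_{\tau\tau})^{-1}$ is positive definite, and its Schur complement in $D^2W$ is $V_{\xi\xi}$. Hence $D^2W>0$.

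If $|\xi|>2R_0$ or $|\zeta|>2R_0$, the maximizer is $\tau=\zeta$. If $|\xi|\le1$ and $|\zeta|\le\beta$, it is $\tau=\zeta/\beta$. The lemma follows with $R=3R_0$. ∎

### 3.2 Nested cells

Let $w$ be smooth on $\mathbb R^d$ with $D^2w>0$. A *cell* of $w$ is a box $Q=\prod_i[-r_i,r_i]$ on which $w=\frac12\sum_iq_iy_i^2$. Its *heights* are the numbers $q_ir_i^2$, and its *determinant* is $\Delta=q_1\cdots q_d$. Put $\rho=1/(R\sqrt d)$.

**Lemma 3.3 (One step).** *Let $0<\alpha\le\beta\le1$ and let $m,n$ be as above. There is an $N=N(d,\alpha,\beta)\ge1$ with the following property. Suppose that the first $m+n$ heights of a cell $Q$ have a common value $h$ and that the others are at least $Nh$. Then $w$ can be changed on a compact subset of the interior of $Q$, keeping it smooth with $D^2w>0$, so that:*

*(i) The new potential has a cell $Q'\subset Q$ that satisfies the same hypothesis, with*

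$$(q_i',r_i')=\begin{cases}(\alpha q_i,\ \rho r_i),& i\le m,\\ (q_i/\beta,\ \rho\sqrt{\alpha\beta}\,r_i),& m<i\le m+n,\\ (q_i,\ \rho r_i),& i>m+n.\end{cases}$$

*(ii) On $Q$ the new potential satisfies*

$$C^{-1}\Delta\le\det D^2w\le C\Delta,\qquad |\nabla^j\det D^2w|\le C_j\,\Delta\,(\min_ir_i)^{-j}\quad(j\ge1),$$

*with constants depending only on $d,\alpha,\beta,j$.*

*Proof.* Use the variables $\eta_i=R\sqrt{q_i/h}\,y_i$, in which $R^2w/h=\frac12|\eta|^2$ on $Q$. For $i\le m+n$ we have $\eta_i=Ry_i/r_i$, and we denote these variables by $\eta'$. Let $0\le\vartheta\le1$ be smooth, supported in $(-1,1)$, and equal to $1$ on $[-\frac12,\frac12]$. Define the new potential on $Q$ by

$$\frac{R^2w}{h}=\tfrac12|\eta|^2+\Theta\cdot\big(W(\eta')-\tfrac12|\eta'|^2\big),\qquad \Theta=\prod_{i>m+n}\vartheta(y_i/r_i).$$

For $i>m+n$ we have $y_i/r_i=\epsilon_i\eta_i$ with $0<\epsilon_i\le N^{-1/2}$. The Hessian of $R^2w/h$ in $\eta$ is therefore

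$$\begin{pmatrix}(1-\Theta)\mathrm{Id}+\Theta D^2W&0\\0&\mathrm{Id}\end{pmatrix}+O(N^{-1/2}).$$

For large $N$ its eigenvalues lie between two positive constants depending only on $d,\alpha,\beta$. As functions of $(y_i/r_i)_i$, its entries have uniformly bounded derivatives of each order. Its determinant is $\det D_y^2w/\Delta$. This proves (ii).

On $Q'$ we have $\Theta=1$, and $\eta'=(\xi,\zeta)$ satisfies $|\xi|\le1$ and $|\zeta|\le\sqrt{\alpha\beta}\le\beta$. So $Q'$ is a cell with the stated $q_i'$. The first $m+n$ heights have been multiplied by $\alpha\rho^2$ and the others by $\rho^2$. This proves (i). ∎

### 3.3 The cascade

*Proof of Theorem 3.1.* Fix a small $\alpha$ and define $\varepsilon$ by $\rho=\alpha^\varepsilon$. Since $\rho$ does not depend on $\alpha$, we can make $\varepsilon>0$ as small as we wish. Let $\delta>0$ be a small parameter. The symbols $\lesssim$ and $\approx$ allow constants that depend on $d,s,\alpha$ but not on $\delta$.

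We start from $w=\frac12|y|^2$ and the cell $Q_0=[-\frac18,\frac18]^d$. Let $0\le v\le1$. A *stage* of type $(m,n,v)$ and duration $t$ consists of two operations, with $\beta=\alpha^v$:

1. Shrink the first $m+n$ radii by the factor $N^{-1/2}$.
2. Apply Lemma 3.3 exactly $\lfloor t\log\delta/\log\alpha\rfloor$ times.

A stage can be performed whenever the first $m+n$ heights are equal and do not exceed the others. This holds throughout, because $m+n$ will decrease from one stage to the next.

Consider the moment after $l$ steps of a stage, and write $\alpha^l=\delta^{t'}$. These steps have multiplied $q_1$ by $\delta^{t'}$, the determinant by $\delta^{(m-nv)t'}$, and every radius by $\delta^{\varepsilon t'}$. The radii with $m<i\le m+n$ have received the further factor $\delta^{(1+v)t'/2}$.

*Choice of the stages.* Put $m=1$ in case (a) and $m=2$ in case (b). Perform a stage of type $(m,1,v)$ and duration $t$, where

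$$v=\frac{\sigma m-1}{\sigma+1}\in[0,1],\qquad t=\frac{\sigma+1}{m+1},\qquad \sigma=\frac2s.$$

These numbers satisfy $(m-v)t=1$ and $(1+v)/2=(m-v)/s$. Hence $\Delta$ decreases from $1$ to about $\delta$, and the further factor in $r_{m+1}$ is at all times $\Delta^{1/s}$. In case (a) we stop. In case (b) we add a stage of type $(1,1,1)$ and duration $1/s$, which leaves $\Delta$ unchanged. In both cases set $\gamma_0=1$.

In case (c), perform stages of type $(2^i,2^i,1)$ for $i=\lfloor\log_2d\rfloor-1,\dots,1,0$, each of duration $1/s$. Here $\Delta=1$ throughout. Each radius receives the further factor in at most one stage, and that factor is at least $\delta^{1/s}$. Set $\gamma_0=\delta$.

In all three cases the total duration is $\kappa$. The last cell has $q_1\approx\delta^\kappa$, and every cell that occurs satisfies

$$\delta\lesssim\gamma_0\Delta\lesssim1,\qquad \min_ir_i\gtrsim\delta^{\varepsilon\kappa}(\gamma_0\Delta)^{1/s}. \tag{3.1}$$

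*Regularity of the determinant.* For the final potential $w$, put

$$\gamma=\gamma_0\,\delta^{s\varepsilon\kappa},\qquad E=\gamma\det D^2w.$$

Near any point, $w$ agrees with the potential produced by the last step whose cell contains that point, or with $\frac12|y|^2$ if there is no such step. Lemma 3.3(ii) and (3.1) therefore give

$$C_0^{-1}\delta^{1+s\varepsilon\kappa}\le E\le C_0,\qquad |\nabla^jE|\le C_jE^{1-j/s}\quad(j\ge1), \tag{3.2}$$

with constants independent of $\delta$.

We claim that $\|E\|_{C^{k,\theta}}\lesssim1$, where $s=k+\theta$. The derivatives of order at most $k$ are bounded by (3.2). Also $\ell=E^{1/s}$ is $L$-Lipschitz for a constant $L\ge1$ independent of $\delta$, and $|\nabla^jE|\lesssim\ell^{s-j}$ for $0\le j\le k+1$. Take two points at distance $r$.

- If $\ell\le2Lr$ at both points, then $|\nabla^kE|\lesssim r^\theta$ at both.
- Otherwise $\ell\ge Lr$ on the segment between them, so $|\nabla^{k+1}E|\lesssim r^{\theta-1}$ there.

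In either case the values of $\nabla^kE$ differ by $\lesssim r^\theta$, which proves the claim.

*The signals.* Given a small $c$, choose $\delta$ so that $c=C_0^{-1}\delta^{1+s\varepsilon\kappa}$. Then $E\ge c$ and $c\le\gamma\le1$. Translate $\Pi$ so that its center is the origin. Fix a smooth cutoff $0\le f_0\le1$ equal to $1$ on $Q_0$, and a smooth probability density $f_1$ vanishing on $Q_0$. Both are taken with compact support in the interior of $\Pi$. Define

$$f=(\gamma-c)f_0+\Big(1-(\gamma-c)\int f_0\Big)f_1,\qquad g=f+E-\gamma.$$

On $Q_0$ we have $f+c=\gamma$ and $g+c=E$, and outside $Q_0$ we have $f=g$. In particular both signals are nonnegative.

The map $\nabla w$ is a diffeomorphism equal to the identity outside $Q_0$, so it preserves $Q_0$ and pushes $g+c$ to $f+c$. Thus $\int g=1$, and $f,g\in\mathcal D_s(M)$ with $M$ independent of $c$. By Brenier's theorem $T_c=\nabla w^*=(\nabla w)^{-1}$. Therefore

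$$\|DT_c(0)\|\ge1/q_1\gtrsim c^{-\kappa/(1+s\varepsilon\kappa)}.$$

Choosing $\varepsilon$ small completes the proof. ∎

**Remark 3.4.** In case (c), $\det D^2w$ stays between two positive constants independent of $c$. The growth of the exponent with the dimension therefore occurs even for maps whose Jacobian determinants are bounded above and below.

## 4. Weighted Minors of the Hessian

We now show that the examples are optimal for $d=2$ and $1\le s\le2$, and for $d=3$ and $s=1$. We also show that the logarithmic growth in $d$ cannot be exceeded when $s\ge1$.

**Theorem 4.1 (Upper bounds).** *Let $d\ge2$, $1\le s\le2$, and $f,g\in\mathcal D_s(M)$. Then*

$$\operatorname{Lip}(T_c)\le C\,c^{-\kappa}\log^{2d}(1/c),\qquad \kappa=\begin{cases}\frac12+\frac1s,&d=2,\\[2pt] \frac23+\frac4{3s},&d=3,\\[2pt] \frac2s\,\mathcal H_{\lfloor d/2\rfloor},&d\ge4,\end{cases}$$

*where $C$ depends only on $d,s,M$.*

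We work in the smooth periodic setting of Section 2.2. All integrals are over the torus, and $d\mu=F\,dx$. The functions $G$ and $b$ and their derivatives are evaluated at $y=\nabla u(x)$. Let $H=D^2u$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and put

$$\Lambda=\lambda_1+\lambda_d^{-1}\ge2,\qquad \Gamma(\varphi)=\nabla\varphi\cdot H^{-1}\nabla\varphi.$$

### 4.1 Two integral inequalities

For $I\subset\{1,\dots,d\}$ with complement $J$, define the *weighted minor*

$$\Phi_I=G\det H_{II}.$$

Thus $\Phi_\emptyset=G$ and, by (2.1), $\Phi_{\{1,\dots,d\}}=F$. When $I$ and $J$ are both nonempty, set

$$A=(H_{II})^{-1},\qquad B=H_{JJ}-H_{JI}AH_{IJ}=\big((H^{-1})_{JJ}\big)^{-1}.$$

The eigenvalues of $A^{-1}$ and of $B$ lie in $[\lambda_d,\lambda_1]$, and

$$\det A=G/\Phi_I,\qquad \det B=F/\Phi_I. \tag{4.1}$$

We write $\nabla_Ia$ for the gradient of $a$ in $x_I$, and $\nabla_Jb$ for the gradient of $b$ in $y_J$.

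**Lemma 4.2 (Energy of a weighted minor).** *If $I$ and $J$ are nonempty and $p\ge1$, then*

$$\int\Phi_I^p\,\Gamma(\log\Phi_I)\,d\mu\le\int\Phi_I^p\,\big(\nabla_Ia\cdot A\nabla_Ia+\nabla_Jb\cdot B\nabla_Jb\big)\,d\mu.$$

*Proof.* Since $u$ is uniformly convex in $x_I$, the map $x\mapsto z=(y_I,x_J)$ is a diffeomorphism of the torus. In this proof $\partial$ denotes differentiation in $z$. The indices $i,i'$ run over $I$ and $j,j'$ over $J$. Repeated indices are summed, and upper indices denote inverse matrices.

The partial Legendre transform $V(z)=x_I\cdot y_I-u$ satisfies $dV=x_I\cdot dy_I-y_J\cdot dx_J$. Hence $V_{II}=A$ and $V_{JJ}=-B$. The mixed terms cancel in

$$dx\cdot H\,dx=dx\cdot dy=dy_I\cdot A\,dy_I+dx_J\cdot B\,dx_J.$$

Passing to the dual quadratic forms gives

$$\Gamma(\varphi)=A^{ii'}\partial_i\varphi\,\partial_{i'}\varphi+B^{jj'}\partial_j\varphi\,\partial_{j'}\varphi.$$

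Also $dx=\det A\,dz$, so by (4.1)

$$d\mu=e^a\det A\,dz=e^b\det B\,dz. \tag{4.2}$$

Let $\phi=\log\Phi_I$. By (4.1), $\log\det B=a-\phi$ and $\log\det A=b-\phi$. The concavity of $\log\det$ yields

$$A^{ii'}\partial_{ii'}(a-\phi)\le-A^{ii'}B^{jj'}V_{ii'jj'},\qquad B^{jj'}\partial_{jj'}(b-\phi)\le A^{ii'}B^{jj'}V_{ii'jj'}.$$

When we add these inequalities, the fourth derivatives cancel.

Multiply the sum by $e^{p\phi}\,d\mu$ and integrate by parts. Use the first form of (4.2) in the first term and the second form in the second term. The matrices $\det A\,A^{ii'}$ and $\det B\,B^{jj'}$ are cofactor matrices of Hessians, so they are divergence-free in $z_I$ and $z_J$, respectively. We obtain

$$\int\Phi_I^p\Big[A^{ii'}\partial_i(p\phi+a)\,\partial_{i'}(\phi-a)+B^{jj'}\partial_j(p\phi+b)\,\partial_{j'}(\phi-b)\Big]d\mu\le0.$$

Put $X=(\partial_I\phi,\partial_J\phi)$ and $Y=(\partial_Ia,\partial_Jb)$. In the inner product defined by $A^{-1}\oplus B^{-1}$ and the measure $\Phi_I^p\,d\mu$, the last inequality reads $\langle pX+Y,X-Y\rangle\le0$. By the Cauchy–Schwarz inequality,

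$$(p\|X\|+\|Y\|)(\|X\|-\|Y\|)\le0,$$

so $\|X\|\le\|Y\|$. Since $\partial_Ia=A\nabla_Ia$ and $\partial_Jb=B\nabla_Jb$, this is the assertion. ∎

**Lemma 4.3 (Control of the extreme eigenvalues).** *For every smooth periodic $Z>0$,*

$$\int Z\Lambda\,d\mu\le C(d)\int Z\Big(1+\Gamma(\log Z)+\lambda_1^{-1}|\nabla a|^2+\lambda_d|\nabla b|^2\Big)d\mu.$$

*Proof.* Integration by parts, (2.2), and Young's inequality give

$$\begin{aligned}\int Z(\operatorname{tr}H-d)\,d\mu&=-\int Z\,(\nabla u-x)\cdot(\nabla\log Z+\nabla a)\,d\mu\\ &\le\int Z\Big(\frac{\lambda_1}2+\frac{d}{\lambda_1}\big(|\nabla\log Z|^2+|\nabla a|^2\big)\Big)d\mu.\end{aligned}$$

Since $|\nabla\log Z|^2\le\lambda_1\Gamma(\log Z)$, this bounds $\int Z\lambda_1\,d\mu$.

In the variable $y$ we have $d\mu=G\,dy$ and $\Gamma(\varphi)=\nabla_y\varphi\cdot(D^2u^*)^{-1}\nabla_y\varphi$. The same argument applied to $u^*$ therefore bounds $\int Z\lambda_d^{-1}\,d\mu$. ∎

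### 4.2 A recursion in the order of the minors

The two lemmas bound the minors of order $j$ in terms of those of orders $j-1$ and $j+1$. We close this system by assigning a power of $c$ to each order.

**Proposition 4.4.** *Assume (2.3) with $1\le\sigma\le2$. Let $\omega_0,\dots,\omega_d\ge0$ satisfy $\omega_0=0$, $\omega_j=\omega_{d-j}$, and*

$$\omega_{j+1}-\omega_j+\sigma\le\max\Big\{\frac{\omega_j+1}{j},\ \frac{\omega_j}{d-j}\Big\},\qquad 1\le j\le d-1. \tag{4.3}$$

*Then $\Lambda\le Cc^{-1-\omega_1}\log^{2d}(1/c)$, where $C$ depends only on $d$, $\omega_1$, and the constant in (2.3).*

*Proof.* Put

$$P_j=\max_{|I|=j}\Phi_I,\qquad U_j=c^{\omega_j}P_j,\qquad U=\max\{1,U_1,\dots,U_{d-1}\}.$$

Note that $U_0,U_d\le CU$. Throughout, $p\ge2$, and the constants do not depend on $p$.

*Step 1: the recursion.* Let $|I|=j$ with $1\le j\le d-1$. Cramer's rule and the Schur determinant formula give

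$$\operatorname{tr}A=\sum_{i\in I}\frac{\Phi_{I\setminus\{i\}}}{\Phi_I}\le\frac{d\,P_{j-1}}{\Phi_I},\qquad \operatorname{tr}B=\sum_{i\in J}\frac{\Phi_{I\cup\{i\}}}{\Phi_I}\le\frac{d\,P_{j+1}}{\Phi_I}.$$

Moreover $\lambda_1^{-1}\le\operatorname{tr}A$ and $\lambda_d\le\operatorname{tr}B$. Apply Lemma 4.3 with $Z=\Phi_I^p$, and then use Lemma 4.2 and (2.3). Summing over $|I|=j$ and multiplying by $c^{p\omega_j}$, we get

$$\int U_j^p\Lambda\,d\mu\le Cp^2\int U_j^{p-1}U\Big(1+c^{\omega_j-\omega_{j-1}}F^{-\sigma}+c^{\omega_j-\omega_{j+1}}G^{-\sigma}\Big)d\mu. \tag{4.4}$$

*Step 2: moments.* By (4.1), $P_j\le G\Lambda^j$ and $P_j\le F\Lambda^{d-j}$. We claim that each of the three terms in parentheses in (4.4) is at most $C\Lambda U_j^{-e}$ for some $e\in\{1/j,\,1/(d-j)\}$.

For the first term this follows from $U_j\le C\Lambda^j$. For the third term, $G\ge c$ and $\sigma\ge1/j$ give the two estimates

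$$G^{-\sigma}U_j^{1/j}\le\Lambda\,c^{\omega_j/j}\,G^{1/j-\sigma}\le\Lambda\,c^{(\omega_j+1)/j-\sigma},\qquad G^{-\sigma}U_j^{1/(d-j)}\le C\Lambda\,c^{\omega_j/(d-j)-\sigma}.$$

By (4.3), one of them proves the claim. The second term is treated in the same way, with $F$ and $G$ exchanged and (4.3) used at the index $d-j$.

Since $1/d\le e\le1$, $U_j\le U$, and $U\ge1$, the right side of (4.4) is at most $Cp^2\int U^{p-1/d}\Lambda\,d\mu$. Summing over $j$ gives

$$\int U^p\Lambda\,d\mu\le Cp^2\int U^{p-1/d}\Lambda\,d\mu.$$

By periodicity,

$$\int\Lambda\,d\mu\le C\int\operatorname{tr}D^2u\,dx+C\int\operatorname{tr}D^2u^*\,dy\le C.$$

Hölder's inequality now gives $\int U^p\Lambda\,d\mu\le(Cp^2)^{dp}$. Since $\Lambda F\ge c$,

$$\|U\|_{L^p(dx)}\le Cc^{-1/p}p^{2d}. \tag{4.5}$$

*Step 3: the maximum.* Let $S=\max U$, which is finite because $u$ is smooth. From $\operatorname{tr}H\le d\,P_1/G$ and $\operatorname{tr}H^{-1}\le d\,P_{d-1}/F$ we obtain

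$$\Lambda\le2d\,S\,c^{-1-\omega_1}. \tag{4.6}$$

Let $Z=c^{\omega_j}\Phi_I$, where $1\le j=|I|\le d-1$. We have $|\nabla\log Z|^2\le\Lambda\,\Gamma(\log Z)$ and $\|A\|,\|B\|\le\Lambda$. Lemma 4.2, (2.3), and (4.6) then give, for all $p\ge2$,

$$\int|\nabla Z^{p/2}|^2dx\le p^2K\int Z^p\,dx,\qquad K=CS^2c^{-5-2\omega_1}.$$

The Sobolev embedding $H^1\subset L^{2d/(d-1)}$ on the torus yields

$$\|Z\|_{L^{pd/(d-1)}}\le(Cp^2K)^{1/p}\|Z\|_{L^p}.$$

Iterating this inequality, as in Moser's method [12], gives $\max Z\le(Cp^2K)^{d/p}\|Z\|_{L^p}$.

Choose $p=2+\log(S/c)$. Then $(Cp^2K)^{d/p}$ and $c^{-1/p}$ are bounded, and (4.5) gives

$$S\le C\big(2+\log(S/c)\big)^{2d}.$$

Hence $S\le C\log^{2d}(1/c)$, and (4.6) completes the proof. ∎

*Proof of Theorem 4.1.* It suffices to find weights satisfying (4.3) with $1+\omega_1=\kappa$.

For $d=2$, take $\omega_1=(\sigma-1)/2$. Then $\sigma-\omega_1=\omega_1+1$.

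For $d=3$, take $\omega_1=\omega_2=(2\sigma-1)/3$. The condition at $j=1$ is $\sigma\le\omega_1+1$, which holds because $\sigma\le2$. At $j=2$ we have $\sigma-\omega_2=(\omega_2+1)/2$.

For $d\ge4$, let $m=\lfloor d/2\rfloor$ and define

$$\nu_j=\sigma(1+\mathcal H_m-\mathcal H_j),\qquad \omega_j=\omega_{d-j}=j\nu_j-1\qquad(1\le j\le m).$$

Then $\nu_j\ge\sigma\ge1$, and $\omega_{j+1}-\omega_j=\nu_j-\sigma$ for $1\le j<m$. We check (4.3) in three ranges.

- If $j<m$, or if $j=m$ and $d$ is odd, the left side equals $\nu_j=(\omega_j+1)/j$.
- If $j=d-l$ with $2\le l\le m$, the left side equals $2\sigma-\nu_{l-1}$. This is at most $\sigma-\sigma/l\le\nu_l-1/l=\omega_j/(d-j)$.
- If $j=d-1$, the left side equals $\sigma-\omega_1$. This is at most $\omega_1=\omega_{d-1}$, because $\omega_1=\sigma\mathcal H_m-1\ge\sigma/2$.

Finally, $1+\omega_1=\sigma\mathcal H_m$. ∎

**Corollary 4.5 (The smoothing exponent).**

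*(i) For $s\ge1$, $\kappa_2(s)=\max\{1,\frac12+\frac1s\}$.*

*(ii) For $1\le s\le2$, $\frac13+\frac5{3s}\le\kappa_3(s)\le\frac23+\frac4{3s}$. In particular, $\kappa_3(1)=2$ and $\kappa_3(2)\ge\frac76$.*

*(iii) For $d\ge4$ and $s\ge1$, the bounds (1.2) hold.*

*Proof.* Combine Proposition 2.2 with Theorems 3.1 and 4.1. For $s>2$, use the inclusion $\mathcal D_s(M)\subset\mathcal D_2(CM)$. ∎

## 5. Recovery of the One-Dimensional Rate

For $C^{1,1}$ signals in two dimensions, the logarithm in Theorem 4.1 can be removed. The proof works in any dimension if the $(d-1)$th roots of both signals are $C^{1,1}$. Guan, Trudinger, and Wang [8] used this condition on the right-hand side in the degenerate Dirichlet problem.

**Theorem 5.1 (The rate $1/c$).** *Let $d\ge2$, and let $f,g$ be probability densities with compact support in the interior of $\Pi$. Suppose that $f^{1/(d-1)}$ and $g^{1/(d-1)}$ have $C^{1,1}$ norm at most $M$. Then*

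$$\operatorname{Lip}(T_c)\le C(d,M)/c.$$

*For $d=2$ this applies to all $f,g\in\mathcal D_2(M)$.*

*Proof.* By mollifying the roots and restoring unit mass, we may assume that the roots are smooth. Put $e=1/(d-1)$ and $h=f^e$. Glaeser's inequality gives $|\nabla h|^2\le Ch$. Hence $\|D^2f\|\le CF^{1-e}$ and $|\nabla f|^2\le CF^{2-e}$, and similarly for $g$. It follows that

$$|\nabla a|^2+\|D^2a\|\le CF^{-e},\qquad |\nabla b|^2+\|D^2b\|\le CG^{-e}. \tag{5.1}$$

Consider a maximum point of the periodic function

$$\Psi=\log\det(\mathrm{Id}+D^2u)+b(\nabla u)+\tfrac12|\nabla u-x|^2,$$

and rotate the coordinates so that $D^2u$ is diagonal there. Let $L\varphi=u^{ij}\varphi_{ij}+b_i\varphi_i$. Differentiating (2.1) gives, at this point,

$$Lu_k=a_k,\qquad Lu_{kk}=\sum_{i,j}\frac{u_{ijk}^2}{\lambda_i\lambda_j}+a_{kk}-\lambda_k^2b_{kk}.$$

The three terms of $\Psi$ therefore satisfy

$$\begin{aligned}L\log\det(\mathrm{Id}+D^2u)&=\sum_k\frac{Lu_{kk}}{1+\lambda_k}-\sum_{i,j,k}\frac{u_{ijk}^2}{\lambda_i(1+\lambda_j)(1+\lambda_k)}\ \ge\ \sum_k\frac{a_{kk}-\lambda_k^2b_{kk}}{1+\lambda_k},\\ L\big[b(\nabla u)\big]&=\sum_k\lambda_kb_{kk}+\nabla a\cdot\nabla b,\\ L\big[\tfrac12|\nabla u-x|^2\big]&=\sum_k(\lambda_k+\lambda_k^{-1}-2)+(\nabla u-x)\cdot(\nabla a-\nabla b).\end{aligned}$$

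In the sum, the coefficient of $b_{kk}$ is $\lambda_k/(1+\lambda_k)$, which is bounded. Let $m=\min\{F,G\}$ at the maximum point. From $L\Psi\le0$, (2.2), and (5.1) we obtain

$$\sum_k(\lambda_k+\lambda_k^{-1})\le Cm^{-e}.$$

Now expand $G\det(\mathrm{Id}+D^2u)$ as the sum, over all index sets $I$, of the terms

$$G\prod_{k\in I}\lambda_k=F\prod_{k\notin I}\lambda_k^{-1}.$$

The empty set and the full set contribute $G$ and $F$. For any other $I$, each product has at most $d-1$ factors. Using the expression whose prefactor is $m$, we bound the term by $Cm\cdot m^{-e(d-1)}=C$.

Hence $\max\Psi\le C$. It follows that $G\det(\mathrm{Id}+D^2u)\le C$ everywhere, and so $\lambda_1\le C/c$. ∎

**Remark 5.2.** The signals in Proposition 2.2 can be chosen as $(d-1)$th powers of smooth nonnegative functions with compact support. The rate in Theorem 5.1 is therefore attained by a single pair that does not depend on $c$.

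## 6. Conclusion

Adding a constant regularizes the optimal map, but the worst-case strength of this effect depends on the dimension and on the smoothness of the signals. For Lipschitz signals compactly supported in a cube, the exponents are $1$, $3/2$, and $2$ in the three dimensions relevant to seismic data. A $C^{1,1}$ bound restores the rate $1/c$ in two dimensions but not in three. For every fixed $s\ge1$, the exponent grows logarithmically with the dimension.

Several questions remain open. We have not determined $\kappa_3(s)$ for $s>1$, nor the constant in front of $\log d$. For $1\le s\le2$, the ratio of the two bounds in (1.2) tends to $2\ln2\approx1.39$ as $d\to\infty$. Our upper bounds cover only the cube and $s\ge1$. It would also be of interest to know whether the rates in Theorem 3.1 are attained by signals that do not depend on $c$.
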